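# THE BEST SCALING OF ONE-PARAMETER RELAXATION METHODS FOR SINGULAR SADDLE POINT PROBLEMS IS NP-HARD TO FIND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun observed that one-parameter relaxation (OPR) methods stop earlier than the parameterized Uzawa method with optimal parameters when the scaling factor $s$ of the preconditioner is replaced by $s+\epsilon$. In this paper, we ask whether the best $\epsilon$ is given by a formula. We first show that, on a fixed problem, $\epsilon$ acts through a resonance which cancels the growth caused by one Jordan block. Next we consider rational problems of length $L$ bits, and count the steps needed in exact arithmetic to reduce the residual by $10^{-6}$ for all consistent right-hand sides. The classical parameters come within a factor $O(L)$ of the least possible count. Our main result is that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time rule for choosing $\epsilon$, or both relaxation parameters, improves this guarantee by more than a constant factor. This holds already for (badly scaled) singular problems of order 16 with diagonal blocks. Lastly, the resonance condition is compared with Yun's experiments.

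*2020 Mathematics Subject Classification.* 65F10, 68Q17.

*Key words and phrases.* relaxation iterative method, singular saddle point problem, scaled preconditioner, iteration count, NP-hardness.

## 1. Introduction

We study the choice of parameters in relaxation methods for the saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix}=:c, \tag{1}$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $0\ne B\in\mathbb R^{m\times n}$ may be rank-deficient, and $q$ lies in the range $R(B^T)$. Such systems arise in incompressible flow, constrained optimization and least squares problems. Given a symmetric positive definite preconditioner $Q$ and $\omega,\tau>0$, the parameterized Uzawa (PU), or GSOR, method is

$$x_{k+1}=(1-\omega)x_k+\omega A^{-1}(b-By_k),\qquad y_{k+1}=y_k+\tau Q^{-1}(B^Tx_{k+1}-q). \tag{2}$$

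The asymptotic rate of (2) is well understood. Golub et al. [4] studied the case $\tau=\omega$, Bai et al. [1] found the optimal pair for nonsingular problems, and Zheng et al. [18] treated singular problems. If $\mu_{\min}$ and $\mu_{\max}$ are the extreme nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$, the optimal semi-convergence factor and parameters are

$$\rho=\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\qquad \omega_o=1-\rho^2,\qquad \tau_o=\frac1{\sqrt{\mu_{\min}\mu_{\max}}}. \tag{3}$$

Yun [17] introduced the OPR-A method ($\tau=1/\omega$) and the OPR-B method ($\tau=1$), and showed that each attains $\rho$ when $Q$ is replaced by $sQ$ for an explicit $s$. He also found that $(s+\epsilon)Q$ can save about a quarter of the iterations, although it worsens the asymptotic rate. The value of $\epsilon$ was chosen by trial.

Similar effects are known for SOR, whose optimal iteration matrix has a Jordan block [16]. Humhal and Zítko [7] studied the dependence of the iteration count on the parameter, Kincaid [10] studied norms at nonoptimal parameters, and Woźnicki [15] used an empirical correction of the optimal parameter. Golub and de Pillis [3] asked which parameters minimize the norm of the $k$th power of the SOR and modified SOR operators. Hadjidimos and Neumann [5] answered this for $k=1$; see also [6]. Related transients occur for the heavy ball method [2], and an underdamped oscillator can reach an energy threshold before a critically damped one [11].

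Less is known about the cost of finding good parameters. Khodak et al. [9] showed how to learn the SOR parameter by running the solver on many systems. NP-hardness has been proved for verifying first-order methods on parametric quadratic programs [13], and for tuning integer programming and clustering algorithms [14]. We know of no hardness result for choosing the scalar parameters of a stationary linear iteration on one given system.

The purpose of this paper is to decide whether the parameters with the least iteration count can be computed efficiently, as those in (3) can. Unless $\mathsf P=\mathsf{NP}$ they cannot, even for matrices of fixed order, and we determine the best attainable approximation factor up to a constant. The proof writes a quadratic congruence into the phases of the eigenvalues of the iteration matrix. Its number-theoretic part is adapted from Manders and Adleman [12].

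Section 2 collects formulas for the residual. In Section 3, we describe the effect of $\epsilon$ on a fixed problem. Section 4 contains the main results, Theorems 4.1, 4.6 and 4.7. In Section 5, we revisit the numerical results of [17], and Section 6 concludes the paper.

## 2. Preliminaries for finite-step analysis

Throughout, $\|\cdot\|$ is the Euclidean norm, arithmetic is exact, and the initial vector is zero. We write $\alpha=\omega\tau$ and $\beta=1-\omega$. The residuals $u_k=b-Ax_k-By_k$ and $v_k=B^Tx_k-q$ satisfy

$$v_{k+1}=v_k+\omega B^TA^{-1}u_k,\qquad u_{k+1}=\beta u_k-\tau BQ^{-1}v_{k+1}.$$

This defines a linear map $E=E_{\omega,\tau}$ on the space $\mathbb R^m\times R(B^T)$ of consistent right-hand sides, and the $k$th residual is $E^kc$. For a tolerance $\delta\in(0,1)$, let

$$N_c(\omega,\tau)=\min\{k:\|E^kc\|<\delta\|c\|\},\qquad N(\omega,\tau)=\min\{k:\|E^k\|<\delta\},$$

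where $\min\emptyset=\infty$, and let $N^*=\min_{\omega,\tau>0}N(\omega,\tau)$. Clearly $N_c\le N$. The count reported in [17] is $N_c$ with $\delta=10^{-6}$.

Pass to the variables $(A^{-1/2}u,Q^{-1/2}v)$ and use the singular value decomposition of $A^{-1/2}BQ^{-1/2}$. This change of basis does not depend on $\omega,\tau$. It turns $E$ into a direct sum of $\beta I_{m-\operatorname{rank}B}$ and the blocks

$$E(\mu,w)=\begin{pmatrix}\beta-\alpha\mu&-\tau\mu/w\\ \omega w&1\end{pmatrix}, \tag{4}$$

where $\mu$ runs over the nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$ and $w=\sqrt\mu$. If $A,B$ are diagonal and $Q=I$, the same form holds in the original coordinates, with $\mu=B_{ii}^2/A_{ii}$ and $w=B_{ii}/A_{ii}$.

The eigenvalues $\lambda_1,\lambda_2$ of (4) are the roots of

$$\lambda^2-(1+\beta-\alpha\mu)\lambda+\beta=0,\qquad\text{so that}\quad(1-\lambda_1)(1-\lambda_2)=\alpha\mu. \tag{5}$$

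Put $g_k=g_k(\mu)=\sum_{j=0}^{k-1}\lambda_1^j\lambda_2^{k-1-j}$. The next two lemmas are standard.

**Lemma 2.1.** *For $k\ge1$ we have $E(\mu,w)^k=g_kE(\mu,w)-\beta g_{k-1}I$, and the first column of this matrix is $(g_{k+1}-g_k,\ \omega wg_k)^T$. Suppose moreover that $\beta=r^2$ with $0<r<1$, and that*

$$S(\mu):=\frac{\alpha\mu-(1-r)^2}{4r}=\sin^2\frac\theta2,\qquad 0\le\theta\le\pi .$$

*Then the eigenvalues are $re^{\pm i\theta}$, and*

$$E(\mu,w)^k=r^k\cos k\theta\,I+g_k\big(E(\mu,w)-r\cos\theta\,I\big),\qquad g_k=r^{k-1}\frac{\sin k\theta}{\sin\theta}, \tag{6}$$

*with limits taken at $\theta=0,\pi$. In particular,*

$$\|E(\mu,w)^k\|\le r^{k-1}\Big(1+\Gamma\,\Big|\frac{\sin k\theta}{\sin\theta}\Big|\Big),\qquad \Gamma=\frac{\omega+\alpha\mu}2+\omega w+\frac{\alpha\mu}{\omega w}. \tag{7}$$

*Proof.* The identities follow from the Cayley–Hamilton theorem and $1+r^2-\alpha\mu=2r\cos\theta$. The diagonal entries of $E(\mu,w)-r\cos\theta\,I$ are $\mp(\omega+\alpha\mu)/2$, which gives (7). □

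**Lemma 2.2** (cf. [1, 18]). *For all $\omega,\tau>0$ and $k\ge1$, $\|E^k\|\ge\rho^k$.*

*Proof.* If $E$ has spectral radius $t<1$, then (5) gives $(1-t)^2\le\alpha\mu_{\min}\le\alpha\mu_{\max}\le(1+t)^2$. Hence $t\ge\rho$. □

We now describe the OPR methods with preconditioner $(s+\epsilon)Q$, where $\epsilon\ge0$ and $\mu_{\min}<\mu_{\max}$. Here $s=(\sqrt{\mu_{\min}}+\sqrt{\mu_{\max}})^2/4$ for OPR-A and $s=\sqrt{\mu_{\min}\mu_{\max}}$ for OPR-B. With $\nu=\mu_{\min}/(s+\epsilon)$, Theorems 3.11 and 3.15 of [17] prescribe $\omega=2\sqrt\nu-\nu$ and $\omega=4\nu/(1+\nu)^2$, respectively. Thus both methods are the iteration (2), with the unscaled $Q$, along the curve

$$\omega=1-r^2,\qquad \alpha=(1-r)^2/\mu_{\min},\qquad \rho\le r<1. \tag{8}$$

The point $r=\rho$ is the pair (3), and

$$1+\frac\epsilon s=\frac{(1-\rho)^2}{(1-r)^2}\ \ \text{(OPR-A)},\qquad 1+\frac\epsilon s=\frac{(1+r)(1-\rho)}{(1-r)(1+\rho)}\ \ \text{(OPR-B)}. \tag{9}$$

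The second quotient is at most the first, since $1-r^2\le1-\rho^2$. For any $r\in(0,1)$, the formulas in (8) give

$$S(\mu_{\min})=0,\qquad S(\mu_{\max})=\frac{\rho(1-r)^2}{r(1-\rho)^2}. \tag{10}$$

## 3. Acceleration of OPR methods for a fixed saddle point problem

In this section $A,B,Q$ are fixed, $\mu_{\min}<\mu_{\max}$, and all constants may depend on $A,B,Q$. Let $\Pi_{\min}$ and $\Pi_{\max}$ be the projections, in the direct sum of Section 2, onto the blocks of $\mu_{\min}$ and $\mu_{\max}$. The nilpotent parts of $E_o=E_{\omega_o,\tau_o}$ are

$$Z_{\min}=(E_o-\rho I)\Pi_{\min},\qquad Z_{\max}=(E_o+\rho I)\Pi_{\max}.$$

Along (8), put $\phi=\pi-\theta(\mu_{\max})$. The following theorem shows how $\epsilon$ enters the residual.

**Theorem 3.1.** *Let $p=1$ for OPR-A and $p=2$ for OPR-B. As $\phi\to0$,*

$$\epsilon=\frac{\rho\,s\,\phi^2}{2(1+\rho)^p}\big(1+O(\phi^2)\big). \tag{11}$$

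*As $k\to\infty$ with $k\phi$ bounded,*

$$E^k=k\rho^{k-1}\Big(Z_{\min}+(-1)^{k-1}\frac{\sin k\phi}{k\phi}Z_{\max}+O(k^{-1})\Big), \tag{12}$$

*where the quotient is $1$ for $\phi=0$.*

*Proof.* By (10), $\cos^2(\phi/2)=\rho(1-r)^2/(r(1-\rho)^2)$. The right side decreases in $r$, and expansion at $r=\rho$ gives

$$r-\rho=\frac{\rho(1-\rho)}{4(1+\rho)}\phi^2+O(\phi^4).$$

Now (9) yields (11). If $k\phi$ is bounded, then $r^k=\rho^k(1+O(k^{-1}))$ and $E=E_o+O(k^{-2})$. Moreover,

$$g_k(\mu_{\min})=kr^{k-1},\qquad g_k(\mu_{\max})=(-r)^{k-1}\frac{\sin k\phi}{\sin\phi}.$$

For the other eigenvalues $\mu$, $\sin\theta$ stays bounded away from zero, so their blocks contribute $O(\rho^k)$. Hence (12) follows from (6). □

Thus the growth caused by $\mu_{\max}$ disappears from the leading term when $k\phi$ is a positive multiple of $\pi$. We say that a block is in *resonance* at step $k$ if $g_k=0$. The next theorem shows that two parameters can put both extreme blocks in resonance.

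**Theorem 3.2.** *For large $k$, define $r\in(0,1)$, $\omega$ and $\tau$ by*

$$\frac{2r}{1+r^2}=\frac{\mu_{\max}-\mu_{\min}}{(\mu_{\max}+\mu_{\min})\cos(\pi/k)},\qquad \omega=1-r^2,\qquad \omega\tau=\frac{2(1+r^2)}{\mu_{\max}+\mu_{\min}}. \tag{13}$$

*Then $\|E^k\|=O(\rho^k)$. As $\delta\to0$,*

$$N^*=\frac{\log(1/\delta)}{\log(1/\rho)}+O(1),$$

*whereas $N(\omega_o,\tau_o)$ and the minimum of $N$ over $\epsilon\ge0$ are both equal to*

$$\frac{\log(1/\delta)+\log\log(1/\delta)}{\log(1/\rho)}+O(1).$$

*Proof.* Under (13), $\theta(\mu_{\min})=\pi/k$ and $\theta(\mu_{\max})=\pi-\pi/k$, so $g_k$ vanishes at both. Since $r=\rho+O(k^{-2})$ and the other angles stay away from $0$ and $\pi$, (6) gives $\|E^k\|=O(\rho^k)$. Together with Lemma 2.2, this proves the formula for $N^*$.

By (12), $\|E_o^k\|=O(k\rho^k)$. On the curve (8), the $k$th power of a block of $\mu_{\min}$ has the eigenvalue $r^k$ and the entry $(1-r^2)\sqrt{\mu_{\min}}\,kr^{k-1}$. Use the entry if $r\le(1+\rho)/2$, and the eigenvalue otherwise. This gives $\|E^k\|\ge C^{-1}k\rho^k$ for all $k\ge1$ and $\epsilon\ge0$, and the last assertion follows. □

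## 4. Complexity of finding the best parameters

The constants in Section 3 depend on the problem. We now fix $\delta=10^{-6}$ and let the problem vary. The matrices $A,B,Q$ are rational, and $L$ is the total number of bits in their entries. All constants in this section are absolute.

We first bound the loss incurred by the classical parameters.

**Theorem 4.1.** *Let $\frac12\sqrt{\mu_{\min}}\le\sigma_-\le\sqrt{\mu_{\min}}$ and $\sqrt{\mu_{\max}}\le\sigma_+\le2\sqrt{\mu_{\max}}$, and put*

$$\omega=\frac{4\sigma_-\sigma_+}{(\sigma_-+\sigma_+)^2},\qquad \tau=\frac1{\sigma_-\sigma_+}.$$

*Then $N(\omega,\tau)\le CL\,N^*$. This applies to the pair (3), and also to a rational pair computable in polynomial time.*

*Proof.* Let $U$ be one of $A,B,Q$. The product of its squared nonzero singular values is a nonzero sum of squared minors, so it is at least $2^{-O(L)}$. Any partial product is at most $\det(I+U^TU)\le\prod_{i,j}(1+U_{ij}^2)\le2^{O(L)}$. Hence the nonzero singular values of $A,B,Q$, and therefore $\mu_{\min}$ and $\mu_{\max}$, lie between $2^{-O(L)}$ and $2^{O(L)}$. It follows that the norms of the blocks (4), and the condition number of the change of basis leading to them, are at most $2^{O(L)}$.

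Let $r=(\sigma_+-\sigma_-)/(\sigma_++\sigma_-)$ and $t=1-r$. Then $t\ge(1-\rho)/4\ge2^{-O(L)}$. Since $\beta=r^2$ and $(1-r)^2\le\alpha\mu\le(1+r)^2$, the roots of (5) have modulus $r$, and $|g_k|\le kr^{k-1}$. By Lemma 2.1,

$$\|E^k\|\le2^{O(L)}kr^{k-1}\le2^{O(L)}\,\frac2t\,e^{-kt/2}.$$

Thus $N(\omega,\tau)=O(L/(1-\rho))$. On the other hand, Lemma 2.2 and $\rho^k\ge1-k(1-\rho)$ give $N^*\ge(1-\delta)/(1-\rho)$.

Finally, $\sigma_\pm$ can be taken to be powers of two. They are found in polynomial time by applying Sturm's theorem to the characteristic polynomial of $Q^{-1}B^TA^{-1}B$. □

To prove a matching lower bound, we use the NP-complete problem Partition [8]. An instance consists of positive integers $t_1,\dots,t_d$, and it is *solvable* if $\sum_j\chi_jt_j=0$ for some signs $\chi_j=\pm1$. We denote its length by $\ell$, assume that $\ell$ is sufficiently large, and put $G=\ell^3$.

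The following lemma is the construction of Manders and Adleman [12], modified to allow for a multiplier $h$.

**Lemma 4.2.** *One can compute in polynomial time integers $H\ge1$, $W=10^4H$, $a$ and $M$, with $0\le a<M$ and $W<M\le2^G$, such that the following hold.*

(i) *If the instance is solvable, there is an integer $X$ with*

$$|X|\le H,\qquad X^2\equiv a\pmod M. \tag{14}$$

(ii) *If integers $h,Y$ satisfy $1\le h\le G$, $|Y|\le hW$ and $Y^2\equiv h^2a\pmod M$, then the instance is solvable, and $Y=hX$ for an integer $X$ satisfying (14).*

*Proof.* Choose distinct primes $p_0,\dots,p_d$ in $(G,2G]$. They exist for large $\ell$ and can be found by trial division. Let $M_0$ be the least power of $p_0$ exceeding $\sum t_j$. For $1\le j\le d$, let $M_j$ be the least power of $p_j$ exceeding $10^5dGM_0$, and put $D=M_1\cdots M_d$.

The congruence $z_jD/M_j\equiv t_j\pmod{M_0}$ has two solutions in $[1,2M_0]$. They differ by $M_0$, so we can choose one with $p_j\nmid z_j$. Put

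$$H_j=z_jD/M_j,\qquad H=\sum_{j=1}^dH_j,\qquad M=DM_0^2,$$

and define $a$ by $a\equiv H^2\pmod D$ and $a\equiv0\pmod{M_0^2}$. Then $H<2D/(10^5G)$, so $G(W+H)<D$. Also $\log M=O(\ell^2)$, so $M\le2^G$.

For any signs, the integer $X=\sum\chi_jH_j$ satisfies

$$|X|\le H,\qquad X\equiv\chi_jH\pmod{M_j}\quad(1\le j\le d),\qquad X\equiv\sum\chi_jt_j\pmod{M_0}.$$

Hence (14) holds whenever $\sum\chi_jt_j=0$, which proves (i).

In (ii), $M_j$ divides $(Y-hH)(Y+hH)$ for $1\le j\le d$. Since $p_j\nmid2hH$, we have $Y\equiv\chi_jhH\pmod{M_j}$ for some sign $\chi_j$. With these signs, $Y\equiv hX\pmod D$ and $|Y-hX|\le G(W+H)<D$. Thus $Y=hX$. Since $M_0^2\mid Y^2$ and $p_0\nmid h$, we get $M_0\mid X$. Therefore $M_0$ divides $\sum\chi_jt_j$, and this sum is zero. □

We now construct the saddle point problem. Let

$$R=2^{C_0G},\qquad K=R^{30},$$

where $C_0$ is a large integer constant. We write $\tilde O(V)$ for a quantity of modulus at most $2^{CG}V$, where $C$ is absolute and **does not depend on $C_0$**. In particular, $G$, $W$, $M$ and $e^{O(G)}$ are $\tilde O(1)$. Only finitely many such estimates occur. We may therefore fix $C_0$ so that every term $\tilde O(R^{-1})$ below is as small as required.

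Define the integers

$$f'=\Big\lfloor\Big(\frac{40W^2K^4}{3M}\Big)^{1/5}\Big\rfloor,\qquad J_1=\Big\lfloor\frac{f'^{\,3}}{6WK^2}\Big\rfloor,\qquad J_0=\Big\lfloor\Big(6WK^2\Big(J_1-\frac{2W}M\Big)\Big)^{1/3}\Big\rfloor,$$

and the rational numbers $f_i,w_i$ in the following table.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $f_i$ | $0$ | $1$ | $R$ | $R+1$ | $\lfloor(6WK^2)^{1/3}\rfloor$ | $J_0+\frac{W^2-a}M$ | $(1-10^{-4})K$ |
| $w_i$ | $1$ | $R^{35}$ | $R^{35}$ | $R^{35}$ | $R^{35}$ | $R^{35}$ | $K$ |

With $\mu_i=(f_i^2+100)/K^2$, let

$$A=\operatorname{diag}\Big(\frac{\mu_1}{w_1^2},\dots,\frac{\mu_7}{w_7^2},1\Big),\qquad B=\operatorname{diag}\Big(\frac{\mu_1}{w_1},\dots,\frac{\mu_7}{w_7},0\Big),\qquad Q=I_8. \tag{15}$$

Let $\bar c$ be the right-hand side with $b=(1,\dots,1)^T$ and $q=0$. These data are computable in polynomial time, and $L=\Theta(G)$. The map $E$ is the orthogonal direct sum of the scalar $\beta$ and the seven blocks $E(\mu_i,w_i)$.

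Up to factors $2^{\pm CG}$, the number $f_5$ has size $R^{20}$, the numbers $f',J_0,f_6$ have size $R^{24}$, and $J_1$ has size $R^{12}$. In particular, $\mu_{\min}=\mu_1$ and $\mu_{\max}=\mu_7$.

The large weights $w_i$ will force blocks 2–6 to be close to resonance if the iteration stops early. Blocks 2–4 then fix the product $k\sqrt\alpha$ up to an integer multiplier. Block 5 restricts $\alpha$ to a grid, and block 6 tests the congruence at the grid point. Block 7 bounds $\alpha$, and block 1 determines the curve (8).

For $0<\omega<1$ and $k\ge1$, we use the variables

$$r=\sqrt{1-\omega},\qquad \gamma=\frac\alpha{4r},\qquad \zeta=100-\frac{K^2(1-r)^2}\alpha,\qquad \xi=\frac{2k\sqrt\gamma}{\pi K}.$$

Then $S(\mu_i)=\gamma(f_i^2+\zeta)/K^2$. When this number lies in $[0,1]$, the angle $\theta_i$ of Lemma 2.1 satisfies

$$\frac{k\theta_i}\pi=\xi F_i,\qquad F_i=\frac K{\sqrt\gamma}\arcsin\frac{\sqrt{\gamma(f_i^2+\zeta)}}K. \tag{16}$$

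The next lemma shows how the congruence appears in these phases.

**Lemma 4.3.** *Uniformly for $0<\gamma<2$ and $-1<\zeta<100$, we have $0<S(\mu_i)<1/2$ for $2\le i\le6$, and*

$$\begin{aligned}
F_i&=\sqrt{f_i^2+\zeta}+O(R^{-57})\qquad(i=2,3,4),\\
F_5&=f_5+W\gamma+\tilde O(R^{-20}),\\
F_6&=J_0+J_1W\gamma+\frac{(W\gamma-W)^2-a}M+\tilde O(R^{-12}).
\end{aligned}$$

*Proof.* The first assertion follows from $f_i\ge1$ and $f_i/K=\tilde O(R^{-6})$. With $f=\sqrt{f_i^2+\zeta}$, the Taylor series of $\arcsin$ gives

$$F_i=f+\frac{\gamma f^3}{6K^2}+\frac{3\gamma^2f^5}{40K^4}+O\Big(\frac{f^7}{K^6}\Big). \tag{17}$$

This proves the formula for $i=2,3,4$. For $i=5,6$, replacing $f$ by $f_i$ in (17) costs $O(1/f_i)$. Since $f_5^3/(6K^2)=W+\tilde O(R^{-20})$ and $f_5^5/K^4=\tilde O(R^{-20})$, the formula for $F_5$ follows.

Let $f''$ be the cube root in the definition of $J_0$. Then $f_6=f''(1+\tilde O(R^{-24}))$, and the definition of $J_1$ gives $f''=f'(1+\tilde O(R^{-12}))$. Therefore

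$$\frac{f_6^3}{6WK^2}=J_1-\frac{2W}M+\tilde O(R^{-12}),\qquad \frac{3f_6^5}{40W^2K^4}=\frac1M+\tilde O(R^{-12}).$$

Since $f_6^7/K^6=\tilde O(R^{-12})$, (17) becomes

$$F_6=J_0+\frac{W^2-a}M+\Big(J_1-\frac{2W}M\Big)W\gamma+\frac{(W\gamma)^2}M+\tilde O(R^{-12}),$$

which is the stated formula. □

We next show that a partition yields a good value of $\epsilon$.

**Lemma 4.4.** *If the instance is solvable, then for each of OPR-A and OPR-B there is an $\epsilon\in(0,10^{-3}s)$ for which $N\le2K$ on the problem (15).*

*Proof.* Take $X$ as in (14), and put

$$\gamma_0=1+\frac XW,\qquad k=\Big\lceil\frac{\pi K}{2\sqrt{\gamma_0}}\Big\rceil,\qquad \gamma=\Big(\frac{\pi K}{2k}\Big)^2.$$

Then $|\gamma_0-1|\le10^{-4}$, $k\le2K$ and $0\le\gamma_0-\gamma=O(1/K)$. Choose $r\in(0,1)$ with $(1-r)^2=4r\gamma\mu_1$, and define $\omega,\alpha$ by the formulas in (8). Then $\gamma=\alpha/(4r)$, $\zeta=0$ and $\xi=1$. Moreover,

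$$1-3\cdot10^{-4}<S(\mu_7)=\gamma(1-10^{-4})^2<1-10^{-4}. \tag{18}$$

By (10), $r>\rho$ and $(1-\rho)^2/(1-r)^2\le1/S(\mu_7)<1.001$. Hence (9) gives $0<\epsilon<10^{-3}s$ for both methods.

From $1-r=20\sqrt{r\gamma}/K$ we obtain $k(1-r)=10\pi\sqrt r$. Since $K$ is large,

$$r^{k-1}\le e^{-31},\qquad 39\le K\omega\le41.$$

It remains to bound the quantity $T_i=\Gamma_i|\sin k\theta_i/\sin\theta_i|$ of (7) for each block.

For $i=1$, we have $\alpha\mu_1=(1-r)^2\le\omega^2$. Thus $\Gamma_1\le3\omega$ and $T_1\le3k\omega<250$.

For $i=7$, we have $\alpha\mu_7\le4$, so $\Gamma_7<44$. By (18), $\sin\theta_7>10^{-2}$. Thus $T_7<4400$.

For $2\le i\le6$, we have $\Gamma_i=O(R^5)$ and $\sin\theta_i\ge f_i/K$. By (16),

$$T_i=O\big(R^{35}f_i^{-1}\operatorname{dist}(F_i,\mathbb Z)\big).$$

Now $W\gamma=W+X+\tilde O(R^{-30})$ and $M\mid X^2-a$. By Lemma 4.3, the distance is $O(R^{-57})$ for $i=2,3,4$, $\tilde O(R^{-20})$ for $i=5$, and $\tilde O(R^{-12})$ for $i=6$. In every case $T_i=\tilde O(R^{-1})\le1$.

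Since also $\beta^k\le r^{k-1}$, we conclude that $\|E^k\|\le4401e^{-31}<10^{-6}$. □

Conversely, any parameters for which the iteration stops early reveal a solution of the congruence.

**Lemma 4.5.** *Let $\omega,\tau>0$ be arbitrary, and suppose that $N_{\bar c}(\omega,\tau)\le GK$ on the problem (15). Then the instance is solvable, $\omega<1/2$, and $|W\gamma-W-X|<1/4$ for an integer $X$ satisfying (14).*

*Proof.* Let $k=N_{\bar c}(\omega,\tau)$. Every entry of $E^k\bar c$ has modulus less than $\sqrt8\,\delta<1/2$. By Lemma 2.1,

$$|\beta|^k<\tfrac12,\qquad |g_{k+1}(\mu_7)-g_k(\mu_7)|<1,\qquad \omega R^{35}|g_k(\mu_i)|<1\quad(2\le i\le6). \tag{19}$$

The first inequality gives $1-|\beta|>1/(2k)$. Thus both $\omega$ and $1+\beta$ exceed $1/(2k)$, and

$$g_k(\mu_i)=\tilde O(R^{-5})\qquad(2\le i\le6). \tag{20}$$

*Step 1: $\alpha\mu_7<2(1+\beta)$.* Otherwise the polynomial (5) for $\mu_7$ is nonpositive at $-1$. It then has a root $\lambda_1\le-1$, and $\lambda_2=\beta/\lambda_1$ lies in $(-1,1)$. Hence

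$$|g_{k+1}-g_k|=\frac{|(1-\lambda_1)\lambda_1^k-(1-\lambda_2)\lambda_2^k|}{\lambda_2-\lambda_1}\ge\frac{(1-\lambda_1)-(1-\lambda_2)}{\lambda_2-\lambda_1}=1,$$

contrary to (19). In particular, $\alpha<5$.

*Step 2: the roots of (5) for $\mu_2$ are not real.* Suppose that they are real, with $\lambda_1\ge\lambda_2$. The numbers $1-\lambda_1$ and $1-\lambda_2$ have product $\alpha\mu_2>0$ and sum $\omega+\alpha\mu_2>0$. Thus

$$0<1-\lambda_1\le\sqrt{\alpha\mu_2}=O(1/K),\qquad \lambda_1^{-k}=\tilde O(1).$$

If $\lambda_2\ge0$, then $g_k\ge\lambda_1^{k-1}$, which contradicts (20). If $\lambda_2<0$, then $\omega>1$, and Step 1 gives

$$\lambda_1-|\lambda_2|=1+\beta-\alpha\mu_2\ge(1+\beta)\Big(1-\frac{2\mu_2}{\mu_7}\Big)\ge\frac1{4k}.$$

Hence $g_k\ge(\lambda_1^k-|\lambda_2|^k)/2\ge\lambda_1^{k-1}/(8k)$. Now (19) gives $R^{35}<8k\lambda_1^{1-k}=\tilde O(R^{30})$, which is again a contradiction.

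*Step 3: blocks 2–6 are close to resonance.* By Step 2, $\beta=r^2$ with $0<r<1$, and $S(\mu_2)>0$. Thus $1-r<\sqrt{\alpha\mu_2}=O(1/K)$. It follows that

$$\omega<\tfrac12,\qquad r^{-k}=\tilde O(1),\qquad 0<\gamma<2,\qquad -1<\zeta<100,\qquad \xi<G.$$

Lemma 4.3 applies, and (6) and (20) give

$$\sin k\theta_i=\tilde O(R^{-5})\sin\theta_i\qquad(2\le i\le6).$$

If $k\theta_2\le\pi/2$, then $\sin k\theta_2\ge\sin\theta_2>0$, which is impossible. So $\xi F_2>1/2$, and $F_2<11$ gives $\xi>1/22$. Since $\sin\theta_i=O(f_i/K)$, (16) shows that there are integers $n_i$ with

$$\xi F_i=n_i+\tilde O(f_iR^{-35})\qquad(2\le i\le6). \tag{21}$$

*Step 4: $\xi$ is very close to an integer.* By (21) and Lemma 4.3, $n_i=\xi\sqrt{f_i^2+\zeta}+\tilde O(R^{-34})$ for $i=3,4$. Therefore

$$n_4^2-n_3^2=\xi^2(2R+1)+\tilde O(R^{-33}),\qquad n_4+n_3=\xi(2R+1)+\tilde O(R^{-1}). \tag{22}$$

Dividing, we find that $h:=n_4-n_3$ equals $\xi+\tilde O(R^{-2})$. Thus $1\le h\le G$. The integer $n_4+n_3-h(2R+1)$ is $\tilde O(R^{-1})$, so it is zero. Hence $n_4^2-n_3^2=h^2(2R+1)$, and the first relation in (22) gives

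$$\xi=h+\tilde O(R^{-34}). \tag{23}$$

*Step 5: the congruence.* By (21) and (23),

$$hF_5=n_5+\tilde O(R^{-14}),\qquad hF_6=n_6+\tilde O(R^{-10}).$$

Put $Y=n_5-hf_5-hW$. The formula for $F_5$ gives

$$h(W\gamma-W)=Y+\tilde O(R^{-14}). \tag{24}$$

Since $|\gamma-1|<1$ and $Y$ is an integer, $|Y|\le hW$. Substitute (24) in the formula for $F_6$ and use $J_1=\tilde O(R^{12})$. This yields

$$n_6=hJ_0+J_1(hW+Y)+\frac{Y^2-h^2a}{hM}+\tilde O(R^{-2}).$$

After multiplication by $hM=\tilde O(1)$, the error term is an integer of modulus less than one, so it vanishes. Thus $Y^2\equiv h^2a\pmod M$. Lemma 4.2(ii) and (24) complete the proof. □

The following theorem collects the properties of the construction.

**Theorem 4.6.** *Let $\delta=10^{-6}$. There are a constant $\eta>0$ and a polynomial-time algorithm with the following property. It maps each sufficiently long instance of Partition to an integer $k_0$ and a singular problem (1), in which $A,B\in\mathbb Q^{8\times8}$ are diagonal, $\operatorname{rank}B=7$ and $Q=I$, such that:*

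(a) *if the instance is solvable, each of OPR-A and OPR-B has $N\le k_0$ for some $\epsilon\in(0,10^{-3}s)$;*

(b) *if it is not solvable, $N_{\bar c}(\omega,\tau)>\eta Lk_0$ for all $\omega,\tau>0$;*

(c) *in both cases, $N_{\bar c}(\omega_o,\tau_o)>\eta Lk_0$.*

*Proof.* Use (15) with $k_0=2K$. Since $L=O(G)$, we can choose $\eta$ so that $\eta L\le G/2$. Then (a) is Lemma 4.4, and (b) follows from Lemma 4.5.

At the pair (3), (10) gives $\zeta=0$ and $S(\mu_7)=1$. Thus $\gamma=(1-10^{-4})^{-2}$, and $W\gamma-W>2H\ge H+1$. The conclusion of Lemma 4.5 fails for this pair, which proves (c). □

By (a) and (c), a change of less than $0.1\%$ in the scaling can reduce the iteration count by an arbitrarily large factor, at fixed order and fixed tolerance. Our last theorem shows that this gain cannot in general be found efficiently.

**Theorem 4.7.** *Let $\delta=10^{-6}$ and assume $\mathsf P\ne\mathsf{NP}$. Consider the problems with diagonal $A,B\in\mathbb Q^{8\times8}$, $\operatorname{rank}B=7$, $Q=I$ and $\mu_{\min}<\mu_{\max}$. No polynomial-time algorithm performs either of the following tasks on all such problems with sufficiently large $L$:*

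(i) *finding rational $\omega,\tau>0$ with $N(\omega,\tau)\le\eta L\,N^*$;*

(ii) *finding a rational $\epsilon\ge0$, for OPR-A or for OPR-B, whose count $N$ is at most $\eta L$ times the least count over $0<\epsilon<10^{-3}s$.*

*The same holds if every count $N$ is replaced by $N_{\bar c}$.*

*Proof.* Run such an algorithm on (15), and let $\omega,\tau$ be the resulting parameters in (2). Reject if $\omega\ge1/2$. Otherwise compute $W\gamma-W$ with error less than $1/4$, round it to the nearest integer $X$, and accept exactly when (14) holds. This takes polynomial time, since $\omega$ and $\gamma$ are obtained from the data and the output by a fixed number of arithmetic operations and square roots.

If the instance is solvable, Lemma 4.4 and $N_{\bar c}\le N$ show that the output satisfies $N_{\bar c}\le2\eta LK\le GK$. By Lemma 4.5, we accept. If we accept, the instance is solvable by Lemma 4.2(ii) with $h=1$. Hence Partition would be decided in polynomial time. □

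**Remark 4.8.** The problems (15) are badly scaled, and their iteration counts are exponential in $L$, as is $\sqrt{\mu_{\max}/\mu_{\min}}$. Theorem 4.7 excludes rules which, like (3), can be evaluated in time polynomial in $L$, even if they use the whole spectrum. It does not exclude a search by trial runs, or good rules for special classes of matrices. The upper bound in Theorem 4.1 is asserted only for $N$, whereas the lower bounds hold for both $N$ and $N_{\bar c}$.

## 5. Numerical results

In this section, we compare Theorem 3.1 with the experiments in [17]; no new runs were made. For each run with $(s+\epsilon)Q$, we took the printed values of $s$, $\epsilon$ and the iteration count $k$. We obtained $\rho=\sqrt{1-\omega_o}$ from the PU row, and $\phi$ from the leading term of (11).

TABLE 1. Values of $k\phi/\pi$ at termination, for the two mesh sizes.

| Data in [17] | OPR-A | OPR-B |
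|---|---|---|
| Table 3 | 1.2, 2.0 | 2.1, 1.9 |
| Table 4 | 0.8, 0.9 | 1.0, 1.1 |
| Table 5 | 1.9, 2.2 | 2.1, 1.2 |

All twelve runs stop near the first or second resonance. In the remaining four runs, from Table 2 of [17], $k\phi>17$, so the factor $\sin(k\phi)/(k\phi)$ has modulus below $0.06$ whatever the phase. The printed data are rounded and (12) is asymptotic, so this agreement is evidence rather than proof that Theorem 3.1 accounts for the reported savings.

## 6. Conclusions

We studied the parameters which minimize the iteration count of the PU and OPR methods. On a fixed problem with $\mu_{\min}<\mu_{\max}$, the scaling $s+\epsilon$ can cancel the growth caused by $\mu_{\max}$. The parameters (13) cancel it at both ends of the spectrum, and for suitable $k$ they minimize $N$ up to a bounded number of steps as $\delta\to0$.

At the tolerance $10^{-6}$, the classical parameters minimize $N$ up to a factor $O(L)$ on every rational problem. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time rule has a guarantee of smaller order, even for singular problems of order 16. Under the same assumption, there is no general polynomial-time formula for the best $\epsilon$.

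## References

[1] Z.-Z. Bai, B. N. Parlett, and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.

[2] M. Danilova, A. Kulakova, and B. Polyak, *Non-monotone behavior of the heavy ball method*, arXiv:1811.00658.

[3] G. H. Golub and J. E. de Pillis, *Toward an effective two-parameter SOR method*, in Iterative Methods for Large Linear Systems, Academic Press, 1990.

[4] G. H. Golub, X. Wu, and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71–85.

[5] A. Hadjidimos and M. Neumann, *Euclidean norm minimization of the SOR operators*, SIAM J. Matrix Anal. Appl. **19** (1998), 191–204.

[6] A. Hadjidimos and P. Stratis, *Minimization of the spectral norm of the SOR operator in a mixed case*, Electron. Trans. Numer. Anal. **28** (2007), 78–94.

[7] E. Humhal and J. Zítko, *Poznámka k superrelaxační metodě*, Apl. Mat. **12** (1967), 161–170.

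[8] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, 1972, 85–103.

[9] M. Khodak, E. Chow, M.-F. Balcan, and A. Talwalkar, *Learning to relax: setting solver parameters across a sequence of linear system instances*, ICLR 2024, arXiv:2310.02246.

[10] D. R. Kincaid, *Norms of the successive overrelaxation method*, Math. Comp. **26** (1972), 345–357.

[11] K. Lelas, N. Poljak, and D. Jukić, *Damped harmonic oscillator revisited: the fastest route to equilibrium*, Amer. J. Phys. **91** (2023).

[12] K. L. Manders and L. Adleman, *NP-complete decision problems for binary quadratics*, J. Comput. System Sci. **16** (1978), 168–184.

[13] V. Ranjan and B. Stellato, *Verification of first-order methods for parametric quadratic optimization*, arXiv:2403.03331.

[14] D. Sharma, *Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms*, arXiv:2611.41887.

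[15] Z. I. Woźnicki, *The sigma-SOR algorithm and the optimal strategy for the utilization of the SOR iterative method*, Math. Comp. **62** (1994), 619–644.

[16] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[17] J. H. Yun, *Acceleration of one-parameter relaxation methods for singular saddle point problems*, J. Korean Math. Soc. **53** (2016), 691–707.

[18] B. Zheng, Z.-Z. Bai, and X. Yang, *On semi-convergence of parameterized Uzawa methods for singular saddle point problems*, Linear Algebra Appl. **431** (2009), 808–817.
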